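# How slow can cubic regularization be under convex constraints? Sharp function-evaluation complexity bounds

Claude

*Autonomous unpublished manuscript*

The adaptive cubic regularization algorithm of Cartis, Gould & Toint (2012, *IMA J. Numer. Anal.*, **32**, 1662–1695) finds an $\epsilon$-critical point of a smooth function on a convex set in $O(\epsilon^{-3/2})$ evaluations, provided each trial point can be reached along a bounded number $\ell$ of model descent segments. We determine how the complexity depends on this proviso. For objectives with bounded values, gradients and Hessians and with Lipschitz continuous Hessians, $O(\min[\ell^2\epsilon^{-3/2},\epsilon^{-2}])$ evaluations suffice. For every $\ell\ge2$ and all small $\epsilon$, this order is attained on uniformly bounded polytopes in $\mathbb R^{22}$. If $\ell$ is unrestricted, the steepest descent order $\epsilon^{-2}$ is attained on a fixed box in $\mathbb R^{12}$. In these examples the Hessians are exact, the regularization parameter starts and stays at its lower bound, every model is minimized globally and every iteration is very successful. We also consider the nonadaptive method whose parameter exceeds the overestimation threshold by a relative margin $\tau\le1/100$. If only the Hessian's Lipschitz constant and the initial optimality gap are bounded, its worst-case complexity is of exact order $\tau^{-1/4}\epsilon^{-3/2}$ for $\tau>0$, and is unbounded for $\tau=0$.

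*Keywords*: nonlinear optimization; convex constraints; cubic regularization; worst-case complexity; lower bounds.

## 1. Introduction

Cubic regularization reduces the gradient of a smooth nonconvex function below $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations (Nesterov & Polyak, 2006; Cartis *et al.*, 2011). This order is optimal among dimension-independent bounds (Carmon *et al.*, 2020), whereas steepest descent and Newton's method may need essentially $\epsilon^{-2}$ evaluations (Cartis *et al.*, 2010). The analysis uses the fact that a step $s$ to an unconstrained global minimizer of the cubic model lowers that model by a multiple of $\|s\|^3$.

Cartis *et al.* (2012) extended the method to convex constraints and observed that this argument can break down, because the direction towards a constrained model minimizer may initially point uphill. They recovered the $O(\epsilon^{-3/2})$ bound by assuming that the trial point is joined to the iterate by at most $\ell$ descent segments. Their constant grows like $70^{\ell}$, and they left the validation of the assumption open.

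Later work avoided the assumption by changing the algorithm. Following Birgin *et al.* (2017), Cartis *et al.* (2017) compare the achieved decrease with that of the Taylor polynomial rather than that of the regularized model. The resulting $O(\epsilon^{-3/2})$ bound is sharp when the feasible set contains a ray (Cartis *et al.*, 2020). Alternatively, one may fix the regularization parameter strictly above the threshold at which the model is guaranteed to overestimate the objective. The bound of Nabou & Necoara (2022, Section 3.2) for this approach is inversely proportional to the relative margin $\tau$. The cost of the subproblem is a separate matter, for which see Kontogiannis *et al.* (2026). As far as we know, it has not been established whether the descent paths, the modified test or the margin are needed at all when the subproblem is solved exactly.

We show that some such safeguard is needed, and we quantify the effect of the first and the third. For the original algorithm we replace the exponential dependence on $\ell$ by a quadratic one, and construct examples that match the new bound for all $\ell\ge2$ and all small $\epsilon$. Allowing $\ell=\lceil\epsilon^{-\alpha}\rceil$ segments, with $\alpha>0$, therefore gives the worst-case exponent $\min[\frac32+2\alpha,2]$. With no restriction on $\ell$, exact model minimization on a box may converge more slowly than any prescribed nonincreasing square-summable sequence. For a fixed parameter we improve the factor $\tau^{-1}$ to $\tau^{-1/4}$, and prove that this is sharp for small $\tau$. Our lower bounds concern these algorithms rather than the problem class, so they are consistent with the results above.

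As in Cartis *et al.* (2010), our main examples are built by prescribing the iterates and then interpolating. To keep the iterates bounded we use a curve of the kind constructed by Assouad (1983), in the spirit of Whitney's (1935) function that is not constant on a connected set of critical points. To locate global model minimizers we adapt an argument of Motzkin & Straus (1965).

Section 2 recalls the algorithm and Section 3 proves the upper bound. The matching examples are given in Section 4. Section 5 treats the fixed-parameter method, and Section 6 concludes.

## 2. The algorithm and its step conditions

Consider the problem $\min_{x\in\mathcal F}f(x)$, where $\mathcal F\subseteq\mathbb R^n$ is closed, convex and nonempty. Vector norms are Euclidean and matrix norms are spectral. The criticality of $x\in\mathcal F$ for a differentiable function $h$ is measured by

$$\chi_h(x)=\max\{-\langle\nabla h(x),d\rangle : x+d\in\mathcal F,\ \|d\|\le1\},$$

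and we write $\chi_k=\chi_f(x_k)$. If $T_k$ is the second-order Taylor polynomial of $f$ at $x_k$, the model is

$$m_k(x)=T_k(x)+\tfrac13\sigma_k\|x-x_k\|^3. \tag{2.1}$$

The method of Cartis *et al.* (2012), with exact Hessians and a positive lower bound on $\sigma_k$, is as follows.

---

**Algorithm 2.1. COCARC.**

**Step 0. Initialization.** Choose $x_0\in\mathcal F$, $\epsilon\ge0$, $\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$ and $1<\gamma_1\le\gamma_2$. Set $k=0$.

**Step 1. Termination.** Stop if $\chi_k\le\epsilon$.

**Step 2. Trial point.** Find $x_k^+=x_k+s_k\in\mathcal F$ whose model value does not exceed that of the generalized Cauchy point.

**Step 3. Acceptance.** Let $\rho_k=[f(x_k)-f(x_k^+)]/[f(x_k)-m_k(x_k^+)]$. Set $x_{k+1}=x_k^+$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4. Update.** Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k\ge\eta_2$, in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise. Increase $k$ by one and return to Step 1.

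---

An iteration is *successful* if $\rho_k\ge\eta_1$ and *very successful* if $\rho_k\ge\eta_2$. The generalized Cauchy point is a feasible point found by a projected gradient search. We only need the resulting inequality (Cartis *et al.*, 2012, Lemma 3.9)

$$f(x_k)-m_k(x_k^+)\ge\kappa_{\rm GC}\,\chi_k\min\Big[\frac{\chi_k}{1+\|\nabla^2f(x_k)\|},\sqrt{\frac{\chi_k}{\sigma_k}},1\Big], \tag{2.2}$$

where $\kappa_{\rm GC}>0$ depends only on the parameters of that search.

Let $\|f\|_{2,1}$ be the largest of $\sup|f|$, $\sup\|\nabla f\|$, $\sup\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$, all taken over $\mathbb R^n$. We use the following assumptions, the last two of which keep their original labels.

**AS0.** The function $f$ is twice continuously differentiable and $\|f\|_{2,1}\le\kappa_f$.

**AS7.** For some $\kappa_{\rm stop}\in[0,1)$ and all $k$, we have $\chi_{m_k}(x_k^+)\le\min[\kappa_{\rm stop},\|s_k\|]\,\chi_k$.

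**AS8($\ell$).** For all $k$, there is a feasible polygonal path from $x_k$ to $x_k^+$ with at most $\ell$ segments, each of whose segments $[x,x']$ satisfies

$$m_k(x')\le m_k(x),\qquad\langle\nabla m_k(x),x'-x\rangle\le0,\qquad\langle\nabla m_k(x'),x'-x\rangle\le0. \tag{2.3}$$

By the *exact algorithm* we mean Algorithm 2.1 with $\sigma_0=\sigma_{\min}=1$ and with $x_k^+$ a global minimizer of $m_k$ on $\mathcal F$. Such a trial point meets the requirement of Step 2 and satisfies AS7. The value 1 is a normalization, since multiplying $f$, $\epsilon$ and the regularization parameters by a common factor does not change the iterates.

## 3. An upper bound on the function-evaluation complexity

We begin by strengthening Lemma 4.6 of Cartis *et al.* (2012).

**Lemma 3.1** Suppose that AS8($\ell$) holds. Then

$$f(x_k)-m_k(x_k^+)\ge\frac{\sigma_k}{6\ell^2}\|s_k\|^3. \tag{3.1}$$

*Proof.* Let $[x_k+a,x_k+b]$ be a segment of the path, and put $r=\|a\|$ and $R=\|b\|$. The trapezoidal rule is exact for the gradient of a quadratic. Hence

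$$m_k(x_k+a)-m_k(x_k+b)=-\tfrac12\langle\nabla m_k(x_k+a)+\nabla m_k(x_k+b),b-a\rangle+\sigma_kE,$$

where

$$E=\tfrac12\langle ra+Rb,b-a\rangle-\tfrac13(R^3-r^3)=\tfrac16(R-r)\big(R^2+Rr+r^2-3\langle a,b\rangle\big).$$

If $R\ge r$, then $E\ge\frac16(R-r)^3$. By (2.3), the decrease on every segment is therefore at least $\frac16\sigma_k\max[R-r,0]^3$. There are at most $\ell$ numbers $\max[R-r,0]$, and their sum is at least $\|s_k\|$. Hölder's inequality gives (3.1). □

The complexity bound now follows along the lines of the original analysis. We give the details to show what its constant depends on.

**Theorem 3.2** Suppose that AS0 holds. There is a constant $\kappa$, depending only on $\kappa_f$ and the algorithmic parameters, such that the iterates of Algorithm 2.1 before termination satisfy

$$\sum_k\chi_k^2\le\kappa. \tag{3.2}$$

For $\epsilon\in(0,1]$ the algorithm thus performs at most $\kappa\epsilon^{-2}$ iterations, each requiring one evaluation of $f$. If AS7 and AS8($\ell$) also hold, it performs at most

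$$\kappa\min\big[\ell^2\epsilon^{-3/2},\ \epsilon^{-2}\big] \tag{3.3}$$

iterations.

*Proof.* If $\sigma_k\ge\kappa_f/2$, then $m_k\ge f$ and $\rho_k\ge1$. Thus $\sigma_k\le\sigma_{\max}:=\max[\sigma_0,\gamma_2\kappa_f/2]$ for all $k$. It follows that at most $\log(\sigma_{\max}/\sigma_{\min})/\log\gamma_1$ consecutive iterations are unsuccessful. Since these leave $\chi_k$ unchanged, it suffices to consider successful iterations.

As $\chi_k\le\kappa_f$, (2.2) shows that a successful iteration reduces $f$ by at least a constant multiple of $\chi_k^2$. The total reduction is at most $2\kappa_f$, which proves (3.2).

Next let $x,x'\in\mathcal F$, let $d$ attain $\chi_f(x)$, and put $d'=(x+d-x')/(1+\|x-x'\|)$. Then $d'$ is admissible in the definition of $\chi_f(x')$, and $\|d'-d\|\le2\|x-x'\|$. Hence $\chi_f(x)\le\chi_f(x')+3\kappa_f\|x-x'\|$. On a successful iteration, AS7 therefore gives

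$$\begin{aligned}\chi_{k+1}&\le\|\nabla f(x_{k+1})-\nabla m_k(x_{k+1})\|+\min[\kappa_{\rm stop},\|s_k\|]\,(\chi_{k+1}+3\kappa_f\|s_k\|)\\&\le(4\kappa_f+\sigma_{\max})\|s_k\|^2+\kappa_{\rm stop}\chi_{k+1}.\end{aligned}$$

So $\|s_k\|$ is at least a constant multiple of $\sqrt{\chi_{k+1}}$. By Lemma 3.1, every successful iteration but the last reduces $f$ by at least a constant multiple of $\ell^{-2}\epsilon^{3/2}$, and (3.3) follows. □

## 4. Examples of slow convergence

We now show that Theorem 3.2 is sharp, even for the exact algorithm. In this section $\sigma_k=1$, and $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$.

### 4.1 *Prescribing the iterates*

Write $x=(z,y)$, and let $v$ be the first component of $y$. In our examples $z$ moves back and forth between two boundary points, which makes the steps long while gaining very little. The variable $v$ keeps $\chi_k$ large. The other components of $y$ separate the iterates enough to allow smooth interpolation.

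Suppose we are given points $x_k=(z_k,y_k)$, with $e_k=y_{k+1}-y_k$ and $d_k=\|e_k\|>0$. Suppose we are also given quadratics $q_k(z)$ and affine functions $\lambda_k(z)$ such that $q_k(z_k)=0$ and $\lambda_k(z_k)=d_k$. We prescribe

$$T_k(x)=f_k+q_k(z)+U_k(x)+V_k(v), \tag{4.1}$$

where

$$U_k(x)=\lambda_k(z)\langle e_k,y_{k+1}-y\rangle-d_k^3,\qquad V_k(v)=\tfrac12(v-v_{k+1})^2-\tfrac12(v_k-v_{k+1})^2.$$

We define $m_k$ by (2.1), and the values $f_k$ by

$$f_0=0,\qquad f_{k+1}=m_k(x_{k+1}). \tag{4.2}$$

Observe that $T_k(x_k)=f_k$ and that

$$|\partial_vT_k(x_k)|=(1+d_k)|v_{k+1}-v_k|. \tag{4.3}$$

The first lemma reduces the study of $m_k$ to that of the functions

$$r_k(z)=(\|z-z_k\|^2+d_k^2)^{1/2}\quad\text{and}\quad\phi_k(z)=q_k(z)+\tfrac13r_k(z)^3.$$

**Lemma 4.1** Let $c_k=f_k-d_k^3-\frac12(v_{k+1}-v_k)^2$. Then $m_k(z,y_{k+1})=c_k+\phi_k(z)$ and, for all $z$ and $\xi$,

$$m_k(z,y_{k+1}+\xi)\ge c_k+\phi_k(z)+(r_k-\lambda_k)(z)\langle e_k,\xi\rangle+\tfrac12r_k(z)\|\xi\|^2. \tag{4.4}$$

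In particular, for all $z$ and $y$,

$$m_k(z,y)\ge c_k+\phi_k(z)-\tfrac12d_k\,(r_k-\lambda_k)(z)^2. \tag{4.5}$$

Moreover, $m_k$ is nonincreasing along the segment from $x_k$ to $(z_k,y_{k+1})$, and

$$f_k-f_{k+1}=\tfrac23d_k^3+\tfrac12(v_{k+1}-v_k)^2+\phi_k(z_k)-\phi_k(z_{k+1}). \tag{4.6}$$

*Proof.* The first identity follows by substitution. It gives (4.6) because $\phi_k(z_k)=\frac13d_k^3$.

At $x=(z,y_{k+1}+\xi)$ we have $\|x-x_k\|^2=r_k^2+2\langle e_k,\xi\rangle+\|\xi\|^2$. The convexity of $t\mapsto t^{3/2}$ yields

$$\tfrac13\|x-x_k\|^3\ge\tfrac13r_k^3+r_k\langle e_k,\xi\rangle+\tfrac12r_k\|\xi\|^2.$$

Dropping the term $\frac12(v-v_{k+1})^2$ gives (4.4). Minimizing over $\xi$ and using $r_k\ge d_k$ gives (4.5).

Finally, the derivative of $m_k(z_k,y_k+\theta e_k)$ for $\theta\in[0,1]$ is $-d_k^3(1-\theta^2)-(v_{k+1}-v_k)^2(1-\theta)\le0$. □

To turn the polynomials $T_k$ into an objective we use Whitney's extension theorem (Whitney, 1934; Stein, 1970, Chapter VI, Theorem 4) in the following form. If quadratics $T_k$ and points $x_k\in\mathbb R^n$ satisfy

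$$\|\nabla^iT_k(x_k)\|\le B,\qquad\|\nabla^i(T_k-T_j)(x_j)\|\le B\|x_k-x_j\|^{3-i}\qquad(i=0,1,2) \tag{4.7}$$

for all $j$ and $k$, then some $f$ with $\|f\|_{2,1}\le C_nB$ has Taylor polynomial $T_k$ at every $x_k$. Here $C_n$ depends only on $n$. The set of points need not be closed, since such data extend to its closure by continuity.

**Lemma 4.2** Let $k$ range over a finite or infinite index set. Suppose that $|f_k|$, $d_k$, $\|\nabla\lambda_k\|$, $\|\nabla q_k(z_k)\|$ and $\|\nabla^2q_k\|$ are at most $A$. Suppose also that, for all $j\ne k$ and with $D=\|x_k-x_j\|$,

$$\max\big[\,|f_k-f_j|,\ d_k^3,\ v_k^2,\ v_{k+1}^2\,\big]\le AD^3, \tag{4.8}$$

$$|v_{k+1}-v_{j+1}|\le AD^2,\qquad\|\nabla^i(q_k-q_j)(z_j)\|\le AD^{3-i}\quad(i=0,1,2). \tag{4.9}$$

Then there is a function $f$ with Taylor polynomial $T_k$ at each $x_k$, and $\|f\|_{2,1}$ is bounded in terms of $A$ and $n$ only.

*Proof.* We verify (4.7), with constants depending only on $A$. The first part is immediate from (4.1). In the second, the contributions of $f_k-f_j$ and $q_k-q_j$ are bounded by assumption.

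By (4.8), both $d_k$ and $d_j$ are $O(D)$. Hence $|\lambda_k(z_j)|\le d_k+AD=O(D)$ and $|\langle e_k,y_{k+1}-y_j\rangle|\le d_k(d_k+D)=O(D^2)$. The product rule gives $\nabla^iU_k(x_j)=O(D^{3-i})$, and likewise $\nabla^iU_j(x_j)=O(D^{3-i})$.

Lastly, $V_k-V_j$ is affine with slope $v_{j+1}-v_{k+1}=O(D^2)$. Its value at $v_j$ is $V_k(v_j)=O(v_j^2+v_k^2+v_{k+1}^2)=O(D^3)$. □

Suppose that, for such an $f$, each $x_{k+1}$ is the unique global minimizer of $m_k$ on $\mathcal F$. Then (4.2) gives $\rho_k=1$, and Step 4 forces $\sigma_{k+1}=1$. By induction, the exact algorithm started at $x_0$ generates the prescribed iterates.

We shall obtain (4.8) from the following instance of the construction of Assouad (1983).

**Lemma 4.3** There is a map $\Phi:[0,1]\to[-2,2]^{10}$ such that, for all $t$ and $t'$,

$$\tfrac1{25}|t-t'|^{1/3}\le\|\Phi(t)-\Phi(t')\|\le7|t-t'|^{1/3}.$$

*Proof.* Identify $\mathbb R^{10}$ with $\mathbb C^5$. For $p=0,\dots,4$, let $\Phi_p(t)$ be the sum of $2^{-j}\exp(\mathrm i8^jt)$ over all $j\ge0$ congruent to $p$ modulo 5.

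Given $t\ne t'$, choose $j\ge0$ with $\frac18<8^j|t-t'|\le1$, so that $|t-t'|^{1/3}\le2^{-j}<2|t-t'|^{1/3}$. The increment of the term with index $j'$ has modulus at most $2^{-j}4^{j'-j}$ if $j'\le j$, and at most $2^{1-j'}$ if $j'>j$. These bounds sum to at most $\frac{10}32^{-j}$, which gives the upper estimate.

The increment of term $j$ has modulus at least $2^{1-j}\sin\frac1{16}\ge\frac192^{-j}$. The other terms of the same component contribute at most $(\frac1{1023}+\frac2{31})2^{-j}$. The difference exceeds $\frac1{25}2^{-j}$. □

### 4.2 *Exact model minimization on a box*

Without AS8, no monotone rate of convergence better than that implied by (3.2) can be guaranteed.

**Theorem 4.4** Let $\mathcal F=[0,1]\times[-3,3]^{11}$. There is an absolute constant $\kappa_*$ with the following property. For every nonincreasing sequence $\epsilon_k\ge0$ with $\sum_k\epsilon_k^2\le1$, there are $x_0\in\mathcal F$ and $f$ with $\|f\|_{2,1}\le\kappa_*$ for which the exact algorithm, run with zero tolerance, has unique trial points and satisfies

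$$\rho_k=1\quad\text{and}\quad\chi_k>\epsilon_k\qquad\text{for all }k\ge0.$$

*Proof.* Increase $\epsilon_0$ to 1, and let $\nu_k=(\epsilon_0+\dots+\epsilon_k)/(k+1)$. Then $\nu_k$ is nonincreasing and $\epsilon_k\le\nu_k\le1$. Also $(k+1)\nu_k$ is nondecreasing and at least 1. Hardy's inequality gives $\sum\nu_k^2\le4\sum\epsilon_k^2\le8$. Set

$$z_k=k\bmod2,\qquad y_k=\Big((-1)^k\nu_k,\ \Phi\big(\tfrac18\textstyle\sum_{i<k}\nu_i^2\big)\Big).$$

Lemma 4.3 gives $0<d_k\le5\nu_k^{2/3}$. Write $t=z$ for even $k$ and $t=1-z$ for odd $k$. With $R_k=(1+d_k^2)^{1/2}$, define

$$q_k=20\,t(1-t)-\tfrac13R_k^3\,t,\qquad\lambda_k=(1-t)d_k+tR_k.$$

We first locate the model minimizer. The Hessian of $\frac13\|s\|^3$ has norm $2\|s\|$, and the diameter of $\mathcal F$ is less than 20. Thus $m_k$ is strictly concave in $z$ on $\mathcal F$, and every minimizer has $z\in\{z_k,z_{k+1}\}$. At both of these values $\lambda_k=r_k$, while $\phi_k(z_k)=\frac13d_k^3>0=\phi_k(z_{k+1})$. By (4.4), $x_{k+1}$ is the unique global minimizer. By (4.6), $0<f_k-f_{k+1}\lesssim\nu_k^2$.

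We next verify the hypotheses of Lemma 4.2 with an absolute constant $A$. The boundedness requirements are clear. For $k<j$, Lemma 4.3 gives

$$\sum_{i=k}^{j-1}\nu_i^2\lesssim D^3. \tag{4.10}$$

Since $\nu_i$ is nonincreasing, this proves (4.8) for both orderings of the two indices. If $j-k$ is odd, then $D\ge1$ and (4.9) follows from boundedness.

If $j-k$ is even, then $q_k-q_j$ is affine, vanishes at $z_j$, and has slope of modulus $\frac13|R_k^3-R_j^3|\lesssim d_k^2+d_j^2\lesssim D^2$. It remains to bound $|v_{k+1}-v_{j+1}|=\nu_{k+1}-\nu_{j+1}$. Put $\nu=\nu_{k+1}$ and $\mu=\min[j-k,k+2]$. The monotonicity of $\nu_i$ and of $(i+1)\nu_i$ shows that $\nu_i\ge\nu/2$ for $k\le i<k+\mu$. Hence $\mu\nu^2\lesssim D^3$ by (4.10). Using also $1/(k+2)\le\nu\le1$, we obtain

$$\nu-\nu_{j+1}\le\nu\,\frac{j-k}{j+2}\le\nu\Big(\frac{\mu}{k+2}\Big)^{2/3}\le(\mu\nu^2)^{2/3}\lesssim D^2.$$

Lemma 4.2 now provides $f$. Unit steps from $x_k$ in either $v$-direction are feasible, so (4.3) gives $\chi_k\ge\nu_k+\nu_{k+1}>\epsilon_k$. □

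Taking $\epsilon_k=\epsilon$ for $k<\lfloor\epsilon^{-2}\rfloor$ and $\epsilon_k=0$ afterwards shows that the exact algorithm may need $\lfloor\epsilon^{-2}\rfloor$ iterations. Taking $\epsilon_k$ proportional to $1/(\sqrt{k+2}\,\log(k+2))$ gives a single objective on which it needs at least a multiple of $\epsilon^{-2}/|\log\epsilon|^2$ iterations for all small $\epsilon$.

### 4.3 *A lower bound under the descent-path assumption*

To match (3.3) we need a descent path that attains the order in (3.1) and ends at a global model minimizer. The same path must serve in both directions. We first construct a polygonal line along which two models, one centred at each end, are almost constant.

Fix an integer $J\ge1$, and let $d=J^{-2/3}$ and $t_j=j/J$. For $b,u\in\mathbb R^{10}$, write $r_b(u)=(\|u-b\|^2+d^2)^{1/2}$.

**Lemma 4.5** There are points $p_0,\dots,p_J\in[-1,1]^{10}$ such that the first four coordinates of $p_j$ are $t_j,t_j^2,t_j^3,t_j^4$ and $\|p_j-p_{j-1}\|\le6/J$, with the following property. For each $b\in\{p_0,p_J\}$ there are a quadratic $\tilde q_b$ and an affine function $\lambda_b$, whose coefficients are bounded by an absolute constant, such that

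1. $\|\nabla^2\tilde q_b\|\le1000$;
2. $\lambda_b(p_j)=r_b(p_j)$ for all $j$;
3. the derivative of $\tilde q_b+\frac13r_b^3$ along each edge $[p_{j-1},p_j]$ vanishes at both ends of that edge.

*Proof.* Put $p_0=0$. Assign three of the last six coordinates to each end of the line, and call the three belonging to the end under consideration $\alpha,\beta,\zeta$. Our unknowns are the $6J$ increments of these six coordinates along the edges, each restricted to $[-1/J,1/J]$.

Any choice of the unknowns defines points $p_j\in[-1,1]^{10}$ with

$$\|p_j-p_{j-1}\|^2\le(1+4+9+16+6)/J^2=36/J^2.$$

On their convex hull we have $\|u-b\|\le6$ and $r_b\le7$. Hence $c=\frac13r_b^3$ satisfies $\|\nabla c\|\le42$ and $\|\nabla^2c\|\le14$ there. The numbers

$$G_j^-=\langle\nabla c(p_{j-1}),p_j-p_{j-1}\rangle,\qquad G_j^+=\langle\nabla c(p_j),p_j-p_{j-1}\rangle$$

therefore satisfy $|G_j^-|\le252/J$ and $|G_j^+-G_j^-|\le504/J^2$.

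Let $K=1000$. For each end, define new coordinates, starting from zero, by

$$\begin{aligned}\hat\zeta_j-\hat\zeta_{j-1}&=J(G_j^+-G_j^-)/(2K),\\ \hat\alpha_j-\hat\alpha_{j-1}&=G_j^-/K-t_{j-1}(\hat\zeta_j-\hat\zeta_{j-1})-\hat\zeta_{j-1}/J,\\ \hat\beta_j-\hat\beta_{j-1}&=(r_b(p_j)-r_b(p_{j-1}))/K.\end{aligned}$$

These increments have modulus at most $0.252/J$, $0.756/J$ and $0.006/J$, respectively. We have thus defined a continuous map of $[-1/J,1/J]^{6J}$ into itself. By Brouwer's theorem it has a fixed point. For the corresponding points, set

$$\tilde q_b(u)=-K(\alpha+u_1\zeta),\qquad\lambda_b(u)=r_b(p_0)+K\beta.$$

Property 1 is clear, and the third fixed-point equation gives property 2. The first two equations state that $\langle\nabla\tilde q_b,p_j-p_{j-1}\rangle$ equals $-G_j^-$ at $p_{j-1}$ and $-G_j^+$ at $p_j$, which is property 3. □

Let $\Gamma$ be the polygonal line through $p_0,\dots,p_J$, and let $P$ be its convex hull. If $b$ is one end of $\Gamma$, denote the other by $b'$. We now add a small slope along $\Gamma$, together with a term that drives minimizers on $P$ onto $\Gamma$.

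**Lemma 4.6** For each end $b$ there is a quadratic $q_b$ with $q_b(b)=0$ such that, with $\phi_b=q_b+\frac13r_b^3$, the following hold.

(i) The coefficients of $q_b$ have modulus $\lesssim J^2$, those of $q_b-q_{b'}$ have modulus $\lesssim1$, and $-\langle\nabla q_b(b),u-b\rangle\lesssim1$ for all $u\in P$.

(ii) The function $\phi_b$ decreases along $\Gamma$ from $b$ to $b'$, and $\phi_b(b)-\phi_b(b')\le154J^{-2}$.

(iii) For all $u\in\Gamma\setminus\{b'\}$, we have $\phi_b(u)-\frac12d\,(r_b-\lambda_b)(u)^2>\phi_b(b')$.

(iv) If $|i-j|\ge2$, then $\langle p_i-p_j,\nabla^2q_b\,(p_i-p_j)\rangle\le-300\|p_i-p_j\|^2$.

*Proof.* Consider the quadratic

$$Q(u)=2u_4-8u_1u_3+6u_2^2-2J^{-2}(u_2-u_1^2).$$

If $u=\sum_j\pi_jp_j$ with $\sum_j\pi_j=1$, then expansion gives

$$Q(u)=\sum_{i,j}\pi_i\pi_jH_{ij},\qquad H_{ij}=(t_i-t_j)^2\big[(t_i-t_j)^2-J^{-2}\big].$$

Here $H_{ij}=0$ if $|i-j|\le1$, and $H_{ij}\ge3J^{-2}(t_i-t_j)^2$ otherwise. Thus $Q\ge0$ on $P$ and $Q=0$ on $\Gamma$. Since $\|p_i-p_j\|\le6|t_i-t_j|$, we also have, for $|i-j|\ge2$,

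$$\langle p_i-p_j,\nabla^2Q\,(p_i-p_j)\rangle=-4H_{ij}\le-\tfrac13J^{-2}\|p_i-p_j\|^2. \tag{4.11}$$

Let $t_b(u)=u_1$ if $b=p_0$, and $t_b(u)=1-u_1$ if $b=p_J$. Define

$$q_b=\tilde q_b-\tilde q_b(b)-100J^{-2}t_b+4000J^2Q.$$

The last term is the same for both ends. Also $\langle\nabla Q(b),u-b\rangle\ge0$ on $P$, because $b$ minimizes $Q$ there. This proves (i). Part (iv) follows from (4.11) and $\|\nabla^2\tilde q_b\|\le1000$.

Parametrize an edge by $\theta\in[0,1]$ in the direction from $b$ to $b'$, and let $\psi(\theta)$ be the value of $\tilde q_b+\frac13r_b^3$ on it. The third derivative of $\frac13r_b^3$ in any unit direction has modulus at most 2, so $|\psi'''|\le2(6/J)^3$. As $\psi'(0)=\psi'(1)=0$, it follows that $|\psi'|\le\frac18\max|\psi'''|\le54J^{-3}$. Therefore

$$-154J^{-3}\le\frac{\mathrm d\phi_b}{\mathrm d\theta}\le-46J^{-3}, \tag{4.12}$$

which proves (ii).

On the same edge, $r_b-\lambda_b$ vanishes at both ends, and its second derivative in $\theta$ has modulus at most $36/(J^2d)$. Hence $|r_b-\lambda_b|\le18\,\theta(1-\theta)/(J^2d)$. Using $d\ge1/J$ and $\theta^2(1-\theta)\le\frac4{27}$, we get

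$$\tfrac12d\,(r_b-\lambda_b)^2\le24(1-\theta)J^{-3}.$$

Every $u\in\Gamma\setminus\{b'\}$ lies on some edge with $\theta<1$, and there (4.12) gives $\phi_b(u)-\phi_b(b')\ge46(1-\theta)J^{-3}$. This proves (iii). □

We can now prove our main lower bound.

**Theorem 4.7** There are absolute constants $\kappa_*$ and $\epsilon_*>0$ with the following property. For every integer $\ell\ge2$ and every $\epsilon\in(0,\epsilon_*]$, there are a polytope $\mathcal F\subseteq[-3,3]^{22}$, a point $x_0\in\mathcal F$ and a function $f$ with $\|f\|_{2,1}\le\kappa_*$ for which the exact algorithm performs at least

$$\tfrac12\min\big[\ell^2\epsilon^{-3/2},\ \epsilon^{-2}\big]$$

iterations. Until termination, every trial point is unique, $\rho_k=1$, and AS7 and AS8($\ell$) hold.

*Proof.* Set

$$J=\min[\ell-1,\lfloor\epsilon^{-1/4}\rfloor],\qquad\delta=\tfrac12\sqrt\epsilon,\qquad h=(\delta d)^3=\frac{\epsilon^{3/2}}{8J^2},\qquad N=\lfloor1/h\rfloor.$$

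If $\epsilon_*$ is small enough, then

$$\delta J^2\le\tfrac12,\qquad\epsilon^2\le8h,\qquad8\epsilon\le\tfrac12\epsilon^{2/3}\le\delta d. \tag{4.13}$$

*The iterates.* Let $\mathcal F=\delta P\times[-3,3]^{12}$. For $0\le k\le N+1$ define $y_k=(v_k,w_k,\omega_k)$, where

$$v_k=2\epsilon(-1)^k\max[1-k/N,0],\qquad w_k=\tfrac1{14}\Phi\big(k/(N+1)\big).$$

By (4.13) and Lemma 4.3, consecutive values of $v_k$ differ by at most $\frac12\delta d$, and so do those of $w_k$. Starting from $\omega_0=0$, we may therefore choose the scalars $\omega_k$ so that $d_k=\delta d$ for every $k$. Taking $\omega_{k+1}-\omega_k$ negative if $\omega_k>0$, and positive otherwise, keeps $|\omega_k|\le\delta d$.

With $b=p_0$ for even $k$ and $b=p_J$ for odd $k$, put

$$z_k=\delta b,\qquad q_k(z)=\delta^3q_b(z/\delta),\qquad\lambda_k(z)=\delta\lambda_b(z/\delta).$$

Then $r_k(z)=\delta r_b(z/\delta)$ and $\phi_k(z)=\delta^3\phi_b(z/\delta)$.

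*The descent path.* Move from $x_k$ to $(z_k,y_{k+1})$, and then follow $\delta\Gamma$ with $y=y_{k+1}$ fixed. This path is feasible, ends at $x_{k+1}$ and has $J+1\le\ell$ segments. By Lemmas 4.1 and 4.6(ii), $m_k$ is nonincreasing along all of it. Hence (2.3) holds on each segment.

*Global minimality.* Let $x=(z,y_{k+1}+\xi)$ be a global minimizer of $m_k$ on $\mathcal F$. Since $m_k(x)\le m_k(z,y_{k+1})$, inequality (4.4) and $r_k\ge d_k$ give $\|\xi\|\le2|r_k(z)-\lambda_k(z)|$. Both $r_k$ and $\lambda_k$ take values in $[0,7\delta]$ on $\delta P$. Thus $\|\xi\|\le14\delta$ and $\|x-x_k\|\le21\delta$, so the Hessian of the cubic term has norm at most $42\delta$ at $x$.

Write $z=\delta\sum_j\pi_jp_j$ as a convex combination. Suppose that $\pi_i,\pi_j>0$ for some $|i-j|\ge2$. Then both directions $\pm(p_i-p_j,0)$ are feasible at $x$. By Lemma 4.6(iv), the second derivative of $m_k$ along them is at most $(42-300)\delta\|p_i-p_j\|^2<0$, which contradicts minimality. Hence $z\in\delta\Gamma$.

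If $z\ne z_{k+1}$, then (4.5) and Lemma 4.6(iii) give $m_k(x)>m_k(x_{k+1})$, again a contradiction. So $z=z_{k+1}$. There $r_k=\lambda_k$, and therefore $\xi=0$.

*Interpolation.* We apply Lemma 4.2 to the indices $0,\dots,N$. By (4.6), Lemma 4.6(ii) and (4.13), we have $0<f_k-f_{k+1}\lesssim h$, and so $|f_k|\lesssim1$. The other boundedness requirements follow from Lemmas 4.5 and 4.6(i) and from $\delta J^2\le\frac12$.

Lemma 4.3 gives $|k-j|h\le|k-j|/N\lesssim D^3$. This proves (4.8), since $d_k^3=h$ and all $v_i^2\le32h$. If $k-j$ is even, then $q_k=q_j$ and

$$|v_{k+1}-v_{j+1}|\le2\epsilon|k-j|/N\lesssim(|k-j|/N)^{2/3}\lesssim D^2.$$

If $k-j$ is odd, then $D\ge\delta$. In this case $|v_{k+1}-v_{j+1}|\le4\epsilon=16\delta^2$, and Lemma 4.6(i) gives $\|\nabla^i(q_k-q_j)(z_j)\|\lesssim\delta^{3-i}$. Thus (4.9) holds in both cases, and we obtain $f$.

*The number of iterations.* By (4.3), $\chi_k\ge|v_k|>\epsilon$ for $k<N/2$. At $k=N$ we have $v_N=v_{N+1}=0$, so that

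$$\|\nabla_yf(x_N)\|=d_N^2\le\delta^2,\qquad\nabla_zf(x_N)=\nabla q_N(z_N)+d_N^2\nabla\lambda_N.$$

Lemma 4.6(i) then gives $-\langle\nabla_zf(x_N),z-z_N\rangle\lesssim\delta^3$ on $\delta P$. Hence $\chi_N\le\frac14\epsilon+O(\epsilon^{3/2})\le\epsilon$ if $\epsilon_*$ is small enough. The algorithm therefore stops at one of the prescribed points. The number of iterations it has then performed is at least

$$\tfrac12N\ge\frac1{4h}=2J^2\epsilon^{-3/2}\ge\tfrac12\min\big[\ell^2\epsilon^{-3/2},\epsilon^{-2}\big].\qquad\square$$

## 5. Models that overestimate the objective

In Section 4 the parameter $\sigma_k$ may be much smaller than the Lipschitz constant of the Hessian. One may ask whether knowing that constant removes the difficulty. We therefore fix $\sigma_k=\sigma>0$ and consider the iteration

$$x_{k+1}\in\operatorname*{argmin}_{x\in\mathcal F}m_k(x), \tag{5.1}$$

stopped when $\chi_k\le\epsilon$. For $\tau\in[0,1)$ and $\Delta>0$, we replace AS0 by the following assumption.

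**AS9($\tau$).** The Hessian of $f$ is Lipschitz continuous on $\mathcal F$ with constant $2(1-\tau)\sigma$, and $f(x_0)-\inf_{\mathcal F}f\le\Delta$.

Under this assumption $m_k\ge f$ on $\mathcal F$, so (5.1) is a run of Algorithm 2.1 in which every iteration is very successful. When $\mathcal F=\mathbb R^n$, it needs $O(1+\Delta\sqrt\sigma\epsilon^{-3/2})$ iterations even if $\tau=0$ (Nesterov & Polyak, 2006). With constraints, progress may depend on the gap between the model and the objective, which we now estimate.

**Lemma 5.1** Suppose that AS9($\tau$) holds with $\tau>0$. Then the iterates (5.1) satisfy

$$f(x_k)-f(x_{k+1})\ge\frac{\tau^{1/4}}{7\sqrt\sigma}\,\chi_{k+1}^{3/2}.$$

*Proof.* Dividing $f$ by $\sigma$, we may take $\sigma=1$. Write $x_{k+1}-x_k=ru$ with $r\ge0$ and $\|u\|=1$. The map $t\mapsto\nabla^2f(x_k+tu)u$ is Lipschitz continuous on $[0,r]$. Its derivative $a(t)$ exists almost everywhere and satisfies $\|a(t)\|\le2(1-\tau)$. Taylor's formula gives

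$$G:=(m_k-f)(x_{k+1})=\int_0^r\tfrac12(r-t)^2\big(2-\langle a(t),u\rangle\big)\,\mathrm dt\ge\tfrac13\tau r^3$$

and

$$\nabla(m_k-f)(x_{k+1})=\int_0^r(r-t)(2u-a(t))\,\mathrm dt.$$

Since $\|a\|\le2$, we have $\|2u-a\|^2\le4(2-\langle a,u\rangle)$. As $\chi_{m_k}(x_{k+1})=0$, the Cauchy–Schwarz inequality yields

$$\chi_{k+1}^2\le\|\nabla(m_k-f)(x_{k+1})\|^2\le r\int_0^r(r-t)^2\|2u-a(t)\|^2\,\mathrm dt\le8rG\le8(3/\tau)^{1/3}G^{4/3}.$$

The result follows because $f(x_k)-f(x_{k+1})\ge G$ and $8^{3/4}3^{1/4}<7$. □

A cubic polynomial in three variables shows that the power of $\tau$ is correct.

**Theorem 5.2** Let $\sigma,\Delta,\epsilon>0$, and put $N_*=\Delta\sqrt\sigma\,\epsilon^{-3/2}$.

(i) If AS9($\tau$) holds with $\tau>0$, then (5.1) stops after at most $1+7\tau^{-1/4}N_*$ iterations.

(ii) If $0<\tau\le\frac1{100}$, there are a box in $\mathbb R^3$, a cubic polynomial and a starting point satisfying AS9($\tau$) for which (5.1) needs at least $\lfloor\tau^{-1/4}N_*/19\rfloor$ iterations.

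(iii) For every integer $N$, there are such data satisfying AS9($0$) for which (5.1) needs at least $N$ iterations.

*Proof.* Part (i) follows by summing Lemma 5.1 over all iterations but the last.

For (ii) and (iii) we may take $\sigma=1$, since dividing $f$, $\epsilon$, $\Delta$ and $\sigma$ by a common factor leaves $N_*$ unchanged. Let $N\ge1$, and choose $\theta\in(0,\frac1{100}]$ with $\theta\ge\tau$. Put

$$\gamma=\tfrac{\sqrt3}2(1-\tau),\quad\nu=\tfrac12\sqrt\theta,\quad b=\sqrt{2+5\theta},\quad R=\sqrt{6+6\theta},\quad a=Rb-4\gamma,\quad\beta=\nu(1+2R).$$

Since $Rb=(12+42\theta+30\theta^2)^{1/2}$ and $4\gamma=\sqrt{12}(1-\tau)$, we have $0<a\le10\theta$. For $V\ge1$ and $W>0$, define

$$f(z,v,w)=\gamma(z^2-1)w-aw+\tfrac12(v-\beta z)^2,\qquad\mathcal F=[-1,1]\times[-V,V]\times[-W-Nb,-W].$$

A displacement $s=(s_z,s_v,s_w)$ changes the Hessian by a matrix of norm

$$\gamma\Big(|s_w|+\sqrt{s_w^2+4s_z^2}\Big)\le\frac{4\gamma}{\sqrt3}\|s\|=2(1-\tau)\|s\|,$$

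as required. We claim that the iterates are

$$x_k=\big((-1)^k,\ (-1)^k\nu,\ -W-(N-k)b\big),\qquad0\le k\le N.$$

Note that $\|x_{k+1}-x_k\|=R$, that $f(x_k)=-aw_k+\frac12\theta R^2$, and that

$$m_k(x_k+s)=f(x_k+s)-\gamma s_z^2s_w+\tfrac13\|s\|^3.$$

On $\mathcal F$ we have $\partial_z^2m_k\le-2\gamma W+\beta^2+2\operatorname{diam}\mathcal F$. The diameter does not depend on $W$, so we may choose $W$ to make this bound negative. Every minimizer then lies on one of the faces $z=\pm1$. By the symmetry $(z,v)\mapsto(-z,-v)$, we may assume that $z_k=-1$.

On the face $z=1$, the model equals $-aw-4\gamma s_w+\frac12(v-\beta)^2+\frac13\|s\|^3$, which is strictly convex. Its partial derivatives at $x_{k+1}$ are $\nu-\beta+2\nu R=0$ and $-a-4\gamma+Rb=0$. Its unique minimizer on this face is thus $x_{k+1}$, with value

$$f(x_k)-Rb^2+\tfrac13R^3=f(x_k)-3R\theta<f(x_k)-7\theta.$$

On the face $z=-1$, the model is at least

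$$-aw_k-as_w+\tfrac13|s_w|^3\ge f(x_k)-\tfrac12\theta R^2-\tfrac23a^{3/2}>f(x_k)-6\theta.$$

This proves the claim. Moreover, $f\ge aW$ on $\mathcal F$, so that

$$f(x_0)-\min_{\mathcal F}f\le Nab+\tfrac12\theta R^2\le19N\theta,\qquad|\partial_vf(x_k)|=R\sqrt\theta>\sqrt\theta.$$

Finally, let $\delta=\epsilon^{1/2}\theta^{-1/4}$ and carry out the construction with $V=1+1/\delta$. Replace $f$ by $\delta^3f(\cdot/\delta)$ and $\mathcal F$ by $\delta\mathcal F$. The Lipschitz constant of the Hessian is unchanged, and the iterates become $\delta x_k$. Unit steps in the $v$-direction are feasible, so $\chi_k>\delta^2\sqrt\theta=\epsilon$ for all $k\le N$. The initial gap is at most $19N\theta^{1/4}\epsilon^{3/2}$.

For (ii), take $\theta=\tau$ and $N=\lfloor\tau^{-1/4}N_*/19\rfloor$; there is nothing to prove if this is zero. For (iii), take $\theta$ small enough that the gap is at most $\Delta$. □

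Unlike those of Section 4, these examples do not have uniformly bounded derivatives or feasible sets. For part (iii), a uniform bound on $\|f\|_{2,1}$ is ruled out by Theorem 3.2.

## 6. Conclusions and perspectives

Under convex constraints, minimizing the cubic model exactly does not by itself give the complexity of unconstrained cubic regularization. For the original acceptance test, with $\sigma_0=\sigma_{\min}=1$ and a sufficiently large fixed bound on $\|f\|_{2,1}$, the worst case under AS7 and AS8($\ell$) is of exact order $\min[\ell^2\epsilon^{-3/2},\epsilon^{-2}]$ for $\ell\ge2$ and small $\epsilon$. The uniform bound on the number of segments assumed by Cartis *et al.* (2012) therefore cannot be replaced by any bound that tends to infinity as $\epsilon\to0$ without losing the order $\epsilon^{-3/2}$. Guaranteed overestimation does not suffice either when only the Lipschitz constant and the initial gap are controlled, although a small margin $\tau$ costs only a factor $\tau^{-1/4}$.

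These results also show that the later acceptance test based on the Taylor polynomial improves the method itself, and not only its analysis. In the example of Theorem 4.4 the Taylor decrease is at least $\frac13$ at every iteration while the achieved decrease tends to zero, so that test would eventually reject the step.

Several questions remain. We have not tried to minimize the dimensions 12 and 22, and the smallest dimension in which slow convergence occurs on a bounded set is unknown to us. The polytope in Theorem 4.7 depends on $\ell$ and $\epsilon$, and particular feasible sets such as the Euclidean ball may admit better bounds. It would also be of interest to know whether slow convergence persists under AS9($0$) when the dimension and $\|f\|_{2,1}$ are both bounded.
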